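# Freezing Policy Iteration Is Strongly Polynomial on MDP(2): Newton's Method with and without Branching Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Madani (2002) used Newton's method to bound policy iteration on almost acyclic Markov decision processes (MDPs), in which one state lies on every cycle. He also bounded a "freezing" variant on MDP(2), the class of deterministic MDPs in which each action has its own discount. Both bounds grow with the bit length of the input.

We remove this dependence for MDP(2) without changing either algorithm. Suppose there are $n$ states and $m$ actions, and every policy is absorbed with probability one. Freezing policy iteration then solves any MDP(2) in $O(mn^2)$ iterations, and classic policy iteration solves any almost acyclic MDP(2) in $O(mn)$ iterations. The best earlier strongly polynomial iteration bound that we know for a policy iteration rule on all of MDP(2) is $O(m^3n^5\log^2 n)$. The main step is an $O(m)$ bound on the plain Newton method.

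The dependence cannot be removed when actions branch. On almost acyclic MDPs in which $q$ actions have two successors and the others at most one, classic policy iteration takes $O(3^q mn(q+\log n))$ iterations. It can take $2^{\Omega(n)}$ iterations, on instances with $m,q=O(n)$ and exponentially long numbers.

**Keywords:** Markov decision processes, policy iteration, Newton's method, strongly polynomial algorithms, lower bounds

## 1 Introduction

Policy iteration (PI) [How60] solves a Markov decision process by evaluating a policy and then letting every state switch to its best action. For a fixed discount factor it is strongly polynomial: its number of arithmetic operations is polynomial in the number of states $n$ and the number of actions $m$ [Ye11]. In general it is exponential [Fea10], and Zhong and Ye recently showed that this is so even for deterministic MDPs [ZY26]. Guarantees that hold for all discounts must therefore restrict the graph or the switching rule.

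Madani [Mad02] gave one guarantee of each kind. Let $W$ bound the integers in the problem description. On an *adag*, an MDP in which one vertex lies on every cycle, he showed that PI takes $O(n^2\log nW)$ iterations. For MDP(2), where actions are deterministic and have individual discounts, he introduced *freezing* PI, which releases the vertices one at a time, and showed that it takes $O(n^3\log nW)$ iterations. Both proofs compare PI with Newton's method for a convex function of one variable. He obtained bounds free of $W$ only for deterministic MDPs with a common discount and for closely related cycle problems.

Later work obtained strongly polynomial bounds on MDP(2) for other algorithms. Post and Ye [PY15] proved that switching only the action of highest gain takes $O(m^3n^5\log^2 n)$ iterations. Hansen, Kaplan and Zwick [HKZ14] saved a factor $n$ when the discounts are equal or all close to one. Qiao, Xu, Wang and Yao [QXWY26] recently matched the Post–Ye bound with a rule that switches many states at once, and they list freezing PI as having only a weakly polynomial bound.

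The closest work is that of Dadush, Koh, Natura and Végh [DKNV21]. They combine Madani's freezing with an *accelerated* Newton method, which probes twice as far as the Newton step, and obtain a label-correcting algorithm with $O(mn)$ iterations. Their proof of progress uses the probe. PI makes no such probe, so their result does not bound either of Madani's algorithms.

We show that no acceleration is needed on MDP(2). We also show that on adags the answer is governed by the number $q$ of *branching* actions, those with two successors. The table gives iteration counts. Throughout, every policy is assumed to be absorbed with probability one.

| Algorithm and class | [Mad02] | This paper |
|---|---|---|
| Freezing PI, MDP(2) | $O(n^3\log nW)$ | $O(mn^2)$ (Theorem 4.3) |
| PI, MDP(2) adags | $O(n^2\log nW)$ | $O(mn)$ (Theorem 4.2) |
| PI, MDP(3) adags | $O(n^2\log nW)$ | $O(3^qmn(q+\log n))$ (Theorem 4.2), and $2^{\Omega(n)}$ in the worst case (Theorem 4.4) |

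The old and new upper bounds concern the same algorithms, so the smaller one always applies. Our results are about the convergence of policy iteration. They do not improve on the running time of the fastest solvers for two-variable inequalities [HN94; Kar22].

We borrow Radzik's inequality for Newton's method [Rad92], and from [DKNV21] the monotonicity of subpaths and the plan of showing that edges fall out of use. The new step is to measure the slack of an edge at a nearby Newton iterate rather than at the optimum, and to amortize the error caused by moving this reference point. Section 3 carries this out. Section 4 derives the bounds on policy iteration and proves the lower bound.

## 2 Preliminaries

An MDP has $n$ vertices (states) and $m\ge n$ edges (actions), with at least one edge at each vertex. An edge $e$ of vertex $u$ has reward $r_e$ and moves to vertex $v$ with probability $\Pr(e,v)$. With the remaining probability it moves to an absorbing state of value zero; this also models discounting. The *end vertices* of $e$ are those with $\Pr(e,v)>0$.

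A policy $\pi$ selects one edge at each vertex. **We assume throughout that every policy reaches the absorbing state with probability one.** The expected total reward $V_\pi(v)$ from $v$ is then finite, and some policy maximizes it at all vertices at once. Logarithms are to base two.

### 2.1 Policy Iteration

In an iteration of PI, every vertex $u$ selects an edge maximizing $r_e+\sum_v\Pr(e,v)V_\pi(v)$, keeping its current edge if that is a maximizer. We use two standard facts [Ber95]. A policy is optimal exactly when no vertex changes its edge. Also, the new policy $\pi'$ satisfies

$$V_{\pi'}(u)\ \ge\ \max_{e\text{ at }u}\Big(r_e+\sum_v\Pr(e,v)V_\pi(v)\Big)\ \ge\ V_\pi(u).\tag{1}$$

Freezing PI starts from any policy, with every vertex frozen on its current edge. In each of $n$ phases it unfreezes one more vertex and runs PI on the unfrozen vertices until nothing changes.

### 2.2 MDP(2), MDP(3) and Adags

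In an MDP(3) each edge has at most two end vertices, and an edge with two is *branching*. An MDP(2) has no branching edges, and $\mu_e\in(0,1]$ denotes the probability that $e$ reaches its end vertex, if it has one. An MDP is an *adag* with bottleneck $b$ if every cycle of its transition graph contains $b$.

## 3 Newton's Method without Acceleration

Fix a vertex $b$ and cut it in two. The copy $b_{\rm out}$ keeps the edges of $b$. The copy $b_{\rm in}$ receives the transitions into $b$, and it ends the process with payoff $x$.

Let $f_{v,\pi}(x)$ be the value of $v$ under $\pi$ in this *cut MDP*. It is affine in $x$, and its slope is the probability of reaching $b_{\rm in}$. Put $f_v(x)=\max_\pi f_{v,\pi}(x)$, so that $f_{b_{\rm in}}(x)=x$. Each $f_v$ is convex and piecewise linear, with slopes in $[0,1]$. A policy is *highest at $x$* if it is optimal in the cut MDP with payoff $x$.

The *gain functions* are

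$$g_\pi(x)=f_{b_{\rm out},\pi}(x)-x,\qquad g(x)=\max_\pi g_\pi(x).$$

The line $g_\pi$ has slope $-\lambda_\pi$ with $0<\lambda_\pi\le1$, and its zero is $V_\pi(b)$. Hence $g$ is strictly decreasing and its zero is the optimal value $x^*$ of $b$. Also $V_\pi(v)=f_{v,\pi}(V_\pi(b))$.

The *slack* of an edge $e$ of $u$ is

$$\Delta_e(x)=f_u(x)-r_e-\sum_v\Pr(e,v)f_v(x)\ \ge\ 0 .$$

It vanishes on the edges of a policy that is highest at $x$. Summing slacks along a run of $\pi$ gives

$$f_v(x)-f_{v,\pi}(x)=\sum_e \mathbb E[\text{number of uses of }e\text{ by }\pi\text{ from }v]\cdot\Delta_e(x).\tag{2}$$

PI may move further than a Newton step, so our definition allows for this. A *Newton sequence of length $N$* consists of points $\xi_0<\dots<\xi_N<x^*$ and policies $\sigma_i$ highest at $\xi_i$, such that $\xi_{i+1}\ge V_{\sigma_i}(b)$ for $i<N$. Write $g_i=g(\xi_i)>0$ and $\lambda_i=\lambda_{\sigma_i}$. The condition then reads $\xi_{i+1}-\xi_i\ge g_i/\lambda_i$. Every subsequence of a Newton sequence is again one.

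**Lemma 3.1** *In a Newton sequence,*

$$\frac{g_{i+1}}{g_i}+\frac{\lambda_{i+1}}{\lambda_i}\le 1,\tag{3}$$

*and for $i<j<s$,*

$$g_s-g_{\sigma_i}(\xi_s)\ \ge\ g_s+\lambda_i g_j/\lambda_j.\tag{4}$$

*Proof.* Inequality (3) is Radzik's [Rad92]. It follows from

$$g_i\ge g_{\sigma_{i+1}}(\xi_i)=g_{i+1}+\lambda_{i+1}(\xi_{i+1}-\xi_i)\ge g_{i+1}+\lambda_{i+1}g_i/\lambda_i .$$

For (4), use $g_{\sigma_i}(\xi_{i+1})\le0$ to get $-g_{\sigma_i}(\xi_s)\ge\lambda_i(\xi_s-\xi_{i+1})\ge\lambda_i(\xi_{j+1}-\xi_j)\ge\lambda_ig_j/\lambda_j$. ∎

By (3), $g_i$ and $\lambda_i$ both decrease strictly. Each step at least halves one of them and divides their product by at least 4. The next lemma is the subpath monotonicity of [DKNV21].

**Lemma 3.2** *Let $\sigma$ and $\sigma'$ be highest at $x$ and $x'$. Suppose both lead from $w$ to $v$ along paths of non-branching edges, with probability products $\mu$ and $\mu'$. If $f_v(x)<f_v(x')$, then $\mu\le\mu'$.*

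*Proof.* Let $r,r'$ be the expected rewards of the two paths. Slacks are nonnegative, so $f_w\ge r+\mu f_v$, with equality at $x$, and $f_w\ge r'+\mu'f_v$, with equality at $x'$. Comparing the two paths at $x$ and at $x'$ and adding gives $(\mu'-\mu)(f_v(x')-f_v(x))\ge0$. ∎

### 3.1 A Linear Bound for MDP(2)

In this subsection the MDP is any MDP(2), possibly with many cycles, and $b$ is any vertex. Call a Newton sequence *returning* if each $\sigma_i$ leads from $b_{\rm out}$ to $b_{\rm in}$, necessarily along a simple path $P_i$. For $v$ on $P_i$, let $\phi_i(v)$ be the product of the $\mu_e$ before $v$ on $P_i$.

If $v$ lies on $P_i$ and $P_j$ with $i<j$, then $f_{v,\sigma_i}$ has positive slope, so $f_v(\xi_i)<f_v(\xi_j)$. Lemma 3.2 gives

$$\phi_i(v)\le\phi_j(v).\tag{5}$$

We count the two kinds of step separately. Steps that halve the slope are handled by a standard fact about sums of nonnegative numbers.

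**Lemma 3.3** *In a returning Newton sequence, at most $m$ steps have $\lambda_{i+1}\le\lambda_i/2$.*

*Proof.* Give each edge that has an end vertex the weight $-\ln\mu_e\ge0$. Then $P_i$ has weight $-\ln(1-\lambda_i)>0$. This is a convex function of $\lambda_i$ that vanishes at zero, so halving $\lambda_i$ at least halves the weight.

Sort the edge weights as $w_1\le w_2\le\cdots$ and let $S_k=w_1+\dots+w_k$. A simple path whose weight $L$ lies in $(S_{k-1},S_k]$ contains an edge of rank at least $k$. So $L\ge w_k$, and $2L>S_{k-1}+w_k=S_k$. Hence each of these intervals, of which there are at most $m$, contains the starting weight of at most one halving step. ∎

For steps that reduce the gain, the idea is as follows. A few steps after $P_i$ is used, its total slack is large compared with the current gain. If its edges are all used again later, that slack lies on edges still in use. We show that such slack can accumulate only when other edges fall out of use.

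**Lemma 3.4** *A returning Newton sequence with $g_{i+1}\le g_i/4$ for all $i<N$ has length $N\le3m+1$.*

*Proof.* An edge is *live at $s$* if it lies on some $P_j$ with $j\ge s$. For $s<N$, let $d_s$ count the edges that are live at $s$ but not at $s+1$. These edges lie on $P_s$, and $\sum_sd_s\le m$.

For a subpath $I$ of $P_i$, define

$$C_i(I,x)=\sum_{e\in I}\phi_i(u_e)\,\Delta_e(x),$$

where $u_e$ is the vertex that $e$ leaves. Let $\Psi_s$ be the maximum of $C_i(I,\xi_s)/g_s$ over all $i\le s$ and all subpaths $I$ of $P_i$ whose edges are live at $s$. Edges live at $N$ have zero slack at $\xi_N$, so $\Psi_N=0$.

*Step 1: for $s<N$,*

$$\Psi_s\le(d_s+1)\,(1+\Psi_{s+1}/4).\tag{6}$$

Take $i$ and $I$ attaining $\Psi_s$, and delete from $I$ the edges that are not live at $s+1$. They lie on $P_s$, so they have zero slack at $\xi_s$. At most $d_s+1$ nonempty subpaths remain. Let $J$ be one of them, running from $u$ to $v$.

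Put $\bar f_w(x)=f_w(x)-x$, which is nonincreasing. The sum defining $C_i(J,x)$ telescopes to $\phi_i(u)f_u(x)-\phi_i(v)f_v(x)$ plus a constant. Therefore

$$C_i(J,x)-\phi_i(u)\bar f_u(x)=(\phi_i(u)-\phi_i(v))\,x-\phi_i(v)\bar f_v(x)+\text{const}.$$

The right side is nondecreasing in $x$, so

$$C_i(J,\xi_s)\le C_i(J,\xi_{s+1})+\phi_i(u)\big(\bar f_u(\xi_s)-\bar f_u(\xi_{s+1})\big).$$

The first term is at most $\Psi_{s+1}g_{s+1}\le\Psi_{s+1}g_s/4$.

For the second term, $u$ lies on some $P_j$ with $j\ge s+1$. Write $\phi=\phi_j(u)$. By (5) and the monotonicity of $\bar f_u$, the term is at most $\phi\,(\bar f_u(\xi_s)-\bar f_u(\xi_j))$. If $r$ is the expected reward of $P_j$ before $u$, then

$$g(x)\ge r+\phi\bar f_u(x)-(1-\phi)x,$$

with equality at $\xi_j$. Subtracting this equality from the inequality at $\xi_s$ gives $\phi\,(\bar f_u(\xi_s)-\bar f_u(\xi_j))\le g_s-g_j\le g_s$. Summing over the subpaths $J$ proves (6).

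*Step 2: at most $m$ indices $s\ge1$ have $\Psi_s\ge4$.* Let $a$ be their number, and put $\hat\Psi_s=\max(\Psi_s,2)$. By (6), $\hat\Psi_s\le(d_s+1)\hat\Psi_{s+1}$ always, and $\hat\Psi_s\le(d_s+1)\hat\Psi_{s+1}/2$ when $\Psi_{s+1}\ge4$. Since $\hat\Psi_N=2$ and $d_s+1\le2^{d_s}$, we get $2\le\hat\Psi_0\le2\cdot2^{m-a}$.

*Step 3: counting.* Let $s\le N-2$ and suppose $d_s=d_{s+1}=0$. Then every edge of $P_s$ is live at $s+2$. By (2) and (4),

$$C_s(P_s,\xi_{s+2})=g_{s+2}-g_{\sigma_s}(\xi_{s+2})\ge g_{s+2}+g_{s+1}\ge5g_{s+2},$$

so $\Psi_{s+2}\ge5$. By Step 2 there are at most $m$ such indices $s$. At most $2m$ indices have $d_s+d_{s+1}>0$. Hence $N-1\le3m$. ∎

**Theorem 3.5** *Every Newton sequence in an MDP(2) has length at most $7m+5$.*

*Proof.* For $i\ge1$ we have $\lambda_i<\lambda_0\le1$, so the sequence is returning once $\xi_0$ is removed. Of the remaining steps, at most $m$ halve $\lambda$, and the others halve $g$. Suppose $H$ steps halve $g$. The starting points of the first, third, fifth, … of these form a sequence to which Lemma 3.4 applies. So $\lceil H/2\rceil\le3m+2$, and the total length is at most $1+m+(6m+4)$. ∎

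The order $m$ is best possible. Take one vertex with loops $j=1,\dots,m$, where $1-\mu_j=3^{-j}$ and $r_j=j3^{-j}$. Loop $j$ has value $j$. At $x=j$ the gain of loop $i$ is $3^{-i}(i-j)$, which is largest for $i=j+1$. So Newton's method started at loop 1 visits every loop.

### 3.2 Adags with Few Branching Edges

When edges branch, the probability of reaching a vertex need not be monotone along a Newton sequence. We recover monotonicity by recording which branches were taken.

**Theorem 3.6** *In an MDP(3) adag with $q$ branching edges, every Newton sequence at the bottleneck has length less than $(3^qm+1)(q+\log n+3)$.*

*Proof.* A *trail* of $\sigma$ is a walk of positive probability under $\sigma$ in the cut MDP, from $b_{\rm out}$ to some vertex $u\ne b_{\rm in}$. Its *last edge* is $\sigma(u)$, and its *weight* is its probability. Its *type* consists of the last edge, the set of branching edges crossed before reaching $u$, and the end vertex taken at each of them.

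The cut MDP is acyclic, so there are at most $3^qm$ types. A policy has at most $D=2^qn$ trails, because fixing an end vertex for each branching edge leaves one maximal walk. By (2), $g(x)-g_\sigma(x)$ is the sum over the trails of $\sigma$ of the weight times the slack of the last edge.

Let $\tau$ be a trail of $\sigma_i$ with weight $\phi$ and last edge $e$. Suppose $\sigma_j$ has a trail of the same type, with weight $\phi'$, and let $i<s\le j$. We claim that

$$\phi\,\Delta_e(\xi_s)\le g_s.\tag{7}$$

First, $\phi'\Delta_e(\xi_s)\le g_s-g_{\sigma_j}(\xi_s)\le g_s$, since $g_{\sigma_j}(\xi_s)\ge g_j>0$. By acyclicity the two trails cross their branching edges in the same order. The rest of them consists of pairs of non-branching paths with common endpoints. If $f_v(\xi_i)<f_v(\xi_j)$ for every $v$ on $\tau$, then Lemma 3.2 applies to each pair. This gives $\phi\le\phi'$, and (7) follows.

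Otherwise $f_v$ is constant on $[\xi_i,\xi_j]$ for some $v$ on $\tau$. The function $f_{v,\sigma_i}$ is nondecreasing, is at most $f_v$, and equals $f_v$ at $\xi_i$. It therefore equals $f_v$ on the whole interval. Then (2) gives $\Delta_e(\xi_s)=0$, and (7) holds again.

Now let $T=\lfloor\log D\rfloor+3$ and $s=i+T\le N$. Suppose every type of $\sigma_i$ also occurs at some time $j\ge s$. By (7) and (4),

$$\lambda_ig_k/\lambda_k\le Dg_s\qquad\text{for } i<k<s.$$

Taking $k=i+1$ gives $g_{i+1}\le Dg_{s-1}$. Taking $k=s-1$ gives $\lambda_{i+1}\le D\lambda_{s-1}$. But between these two indices the product $g\lambda$ falls by a factor of at least $4^{T-2}>D^2$, a contradiction.

So some type occurs for the last time in $[i,i+T)$. Applying this to disjoint windows gives $\lfloor N/T\rfloor\le3^qm$. ∎

## 4 Strongly Polynomial Policy Improvement and Its Limits

### 4.1 Almost Acyclic MDP Graphs

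We first show that $n$ iterations of PI achieve at least one Newton step. This is a form of Lemma 4.1 of [Mad02], which is stated there without proof. Our version also covers a phase of freezing PI. Let $\pi_0,\pi_1,\dots$ be a run of PI, continued as a constant sequence once it stops, and put $x_t=V_{\pi_t}(b)$.

**Lemma 4.1** *Suppose that either*

*(a) the MDP is an adag with bottleneck $b$, or*

*(b) it is an MDP(2) in which no vertex other than $b$ can improve on $\pi_0$.*

*If all Newton sequences at $b$ have length at most $N$, then $\pi_{(N+2)n}$ is optimal.*

*Proof.* Fix $t$. Choose $\varepsilon>0$ so that every $f_v$ is affine on $[x_t-\varepsilon,x_t]$. Let $\sigma$ be highest at the midpoint of this interval, and hence on all of it. Call a vertex $v$ of the cut MDP *ahead* at time $s\ge t$ if

$$f_{v,\pi_s}(x_s)\ge f_{v,\sigma}(x_s).$$

The vertex $b_{\rm in}$ is always ahead.

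For any policy $\pi$, the affine function $f_{v,\pi}-f_{v,\sigma}$ is nonpositive at $x_t-\varepsilon$. If it is nonnegative at $x_s$, it is therefore nonnegative at $x_{s+1}\ge x_s$. So $v$ is ahead at time $s+1$ whenever $f_{v,\pi_{s+1}}(x_s)\ge f_{v,\sigma}(x_s)$.

The step from $\pi_s$ to $\pi_{s+1}$ is also a PI step in the cut MDP with payoff $x_s$. Applying (1) there gives two facts. A vertex that is ahead stays ahead. A vertex $v$ is ahead at time $s+1$ if all end vertices of $\sigma(v)$ are ahead at time $s$.

In case (a) the cut MDP is acyclic, so all vertices are ahead at time $t+n$.

In case (b), $f_v(x_0)=V_{\pi_0}(v)$ for every vertex $v$ other than the two copies of $b$. If $\sigma$ does not lead from such a $v$ to $b_{\rm in}$, then $f_{v,\sigma}$ is a constant, at most $V_{\pi_0}(v)\le V_{\pi_s}(v)$. So $v$ is always ahead. If $\sigma$ does not lead from $b_{\rm out}$ to $b_{\rm in}$, it follows that $b_{\rm out}$ is ahead at time $t+1$. From every other vertex, $\sigma$ reaches $b_{\rm in}$ within $n$ edges. Again all vertices are ahead at time $t+n$.

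That $b_{\rm out}$ is ahead means $g_\sigma(x_{t+n})\le0$, that is, $x_{t+n}\ge V_\sigma(b)$. Hence those of $x_0,x_n,x_{2n},\dots$ that lie below $x^*$ form a Newton sequence, and $x_{(N+1)n}=x^*$. Finally take $t=(N+1)n$. At time $t+n$ every vertex $v$ has value at least $f_v(x^*)$, which is at least its optimal value. ∎

Combining the lemma with Theorems 3.5 and 3.6 gives the following.

**Theorem 4.2** *From any initial policy, PI reaches an optimal policy within $7(m+1)n$ iterations on an MDP(2) adag. On an MDP(3) adag with $q$ branching edges it does so within $O(3^qmn(q+\log n))$ iterations.*

### 4.2 MDP(2)

Consider the phase of freezing PI that unfreezes $b$, and delete the unused edges of the vertices that are still frozen. The phase is a run of PI on the remaining MDP(2). Its initial policy is optimal for the previous phase, so only $b$ can improve on it. This is case (b) of Lemma 4.1.

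Madani also proposed speeding up each phase with a shortest path computation. By the *shortest path version* we mean the algorithm whose iterations replace the current policy by one that is highest at the current value of $b$, and then evaluate it.

**Theorem 4.3** *On any MDP(2), for any initial policy and any order of unfreezing, freezing PI reaches an optimal policy within $7(m+1)n^2$ iterations. Each iteration takes $O(m)$ arithmetic operations, and the algorithm is strongly polynomial. The shortest path version needs at most $7(m+1)n$ iterations.*

*Proof.* By Lemma 4.1 and Theorem 3.5, each of the $n$ phases takes at most $7(m+1)n$ iterations.

An MDP(2) policy is evaluated in $O(n)$ operations by solving each of its cycles and substituting backwards. The improvement step takes $O(m)$ operations. Every number computed is obtained from $O(n)$ input numbers by sums along paths, products along paths and one division for a cycle. Its bit length is thus polynomial in the input size.

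In a phase of the shortest path version, the values of $b$ below $x^*$ form a Newton sequence. So $x^*$ is reached within $7m+6$ iterations. The next policy is highest at $x^*$ and is therefore optimal for the phase. ∎

### 4.3 Branching Edges Can Force Exponentially Many Iterations

We now show that the bound of Theorem 4.2 must be exponential in $q$, and that $W$ cannot be dropped from Madani's bound for MDP(3) adags.

**Theorem 4.4** *For every $h\ge1$ there is an MDP(3) adag with $O(h)$ vertices and at most two edges per vertex, and an initial policy, from which PI takes at least $2^h$ iterations. The data are rational numbers of $O(h^23^h)$ bits.*

The numbers are exponentially long, as Madani's upper bound requires. The theorem rules out a strongly polynomial bound, but not a bound polynomial in the input size.

We build a concave function that stays bounded over a long range while its slope falls through exponentially many scales. Recursive doubling of the pieces of a function on a logarithmic scale also underlies the lower bound for interior point methods in [ABGJ18]. Our construction must in addition cope with PI comparing edges by the values of an outdated policy. We handle this with five staggered copies of the function.

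**Circuits.** A *circuit* has inputs $y$ and $1$. Each further node is a sum $cN+c'N'$ or a *gate* $\min(cN,c'N')$, where $N,N'$ are earlier nodes and $0<c,c'\le C$ for a given $C\ge1$. A *choice* selects one argument of each gate, and so makes every node affine in $y$. Let $F_\pi(y)$ be the output under choice $\pi$, and assume that its slope is always positive. Fix a target $M>0$.

We turn the circuit into an adag. Number the inputs 0 and the other nodes $1,2,\dots$, and put $\kappa_i=(2C)^{-i}$. Node $i$ becomes a vertex whose *loss* $x-f_{v,\pi}(x)$ is $\kappa_i$ times the value of the node at $y=x$. The vertex $b_{\rm in}$ has loss zero. Unspecified rewards are zero.

- The input $y$ has one edge, to the absorbing state.
- The input $1$ has one edge, to $b$, with reward $-1$.
- Each argument $cN$ of node $i$, where $N$ has number $j$, gets a helper vertex. Its only edge goes to $N$ with probability $p$ and otherwise to $b$. Here $p=c\kappa_i/\kappa_j$ for a gate and $p=2c\kappa_i/\kappa_j$ for a sum.
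- A gate has one edge to each of its helpers. A sum has one edge, which goes to each helper with probability $1/2$.
- The bottleneck $b$ has one edge, to the output, with reward $\kappa M$, where $\kappa$ is the scale of the output.

This is an MDP(3) adag whose policies are the choices, and $g_\pi(x)=\kappa(M-F_\pi(x))$. The slope of $F_\pi$ is positive, so every policy is absorbed. PI acts as follows. At time $t$ it finds the $y_t$ with $F_{\pi_t}(y_t)=M$. At time $t+1$ every gate selects an argument that had the smaller value at time $t$.

**The gadget.** Put

$$K_j=10^{j+1},\qquad M=6K_h,\qquad Q=M^5,\qquad \nu_j=(3^j-1)/2 .$$

Gadget $\Gamma_j$ has inputs $Y,Z$ and output $O$. For $j=0$, let $O=Z+A$ with $A=\min(Y,Z)$. For $1\le j\le h$, write $R=Q^{\nu_j}$ and $K=K_{j-1}$, and let

$$A=\min(Y,Z),\qquad U=\min(Y,RZ),\qquad T=\min(Y/R,RZ),$$

$$Y'=(U+Y/R)/Q,\qquad Z'=Z+T,\qquad O'=\Gamma_{j-1}(Y',Z'),$$

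$$B=\min(O',2KZ),\qquad O=Z+A+B+O'/R .$$

As $Y/Z$ grows, the ratio $Y'/Z'$ rises, falls, and rises again. So the inner gadget passes through its range twice in the forward direction.

The scales of $\Gamma_j$ are indexed by the sets $E_0=\{0\}$ and

$$E_j=\{0\}\ \cup\ (1+E_{j-1})\ \cup\ \{2\nu_j\}\ \cup\ (2\nu_j+1+E_{j-1}).$$

We have $\max E_j=3\nu_j$ and $1+\max E_{j-1}=\nu_j$. The four parts are therefore in increasing order, and $|E_j|=3\cdot2^j-2$.

A *run* of $\Gamma_j$ is a sequence of positive inputs $(Y_t,Z_t)$ and choices, for $t\ge0$. At time 0 every gate selects its first argument, and later choices follow the update rule above. A run of $\Gamma_j$ induces a run of $\Gamma_{j-1}$. Write the output under the choice at time $t$ as $\alpha_tY+\beta_tZ$. Primes refer to the inner gadget.

**Lemma 4.5** *In any run, $\alpha_t\ge0$, $\beta_t\ge1$ and $\alpha_t+\beta_t\le K_j$. If instead every gate selects its second argument, the output is $\beta Z$ with $\beta\le K_j$.*

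*Proof.* The lower bounds and the case $j=0$ are immediate. By induction, $O'$ has $Y$-coefficient at most $K$ and $Z$-coefficient at most $2RK$.

The $Z$-coefficient of $B$ is at most $2K$. At time 0 it equals $\beta'_0\le K$. For a later time $t$, evaluate the new choice at the old inputs $(Y_{t-1},Z_{t-1})$. By induction along the gadget, no node increases, and each gate is at most the smaller old value of its arguments. So $B$ evaluates to at most $2KZ_{t-1}$, which bounds its $Z$-coefficient because all coefficients are nonnegative.

The coefficients of $Z$, $A$, $B$ and $O'/R$ therefore sum to at most $1+1+3K+3K\le K_j$.

With second arguments everywhere, induction gives $O'=\beta'(1+R)Z$. So $O=\beta Z$ with $\beta\le2+4K\le K_j$. ∎

List $E_j$ as $\varepsilon_1<\varepsilon_2<\cdots$ and put $\rho_s=Y_s/Z_s$. A run is *$i$-ready at time $t$*, where $t\ge i-1$, if

$$\rho_s\le Q^{\varepsilon_i}/K_j\quad\text{for } t-i+1\le s\le t,$$

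$$\rho_s\ge K_jQ^{\varepsilon_k}\quad\text{for } 1\le k<i\text{ and } t-i+k\le s\le t .$$

Informally, the ratio has not yet reached scale $i$, and it passed the earlier scales long enough ago for the gates to respond.

**Lemma 4.6** *If a run is $i$-ready at time $t$, then $\alpha_t,\alpha_{t+1}\le K_jQ^{-\varepsilon_i}$ and $\alpha_{t+1}\ge Q^{-\varepsilon_i}$.*

*Proof.* We use induction on $j$. If $i=1$, then $\varepsilon_i=0$ and $\rho_t<1$. So $A$ selects $Y$ at time $t+1$, and Lemma 4.5 gives the upper bounds. This also settles $j=0$.

Let $i\ge2$. Then $\rho_{t-1},\rho_t>1$, so $A$ selects $Z$ at times $t$ and $t+1$. We also use the following observation.

(∗) If $\rho_s\ge K_jR$, then at time $s+1$ both $U$ and $B$ select their second arguments.

This is clear for $U$. For $B$, both arguments of $T$ are at least $K_jZ$ at time $s$, so $O'\ge Z'\ge K_jZ>2KZ$.

*Case 1: $\varepsilon_i=1+\varepsilon'_{i'}$, with $i'=i-1$.* Here $Q^{\varepsilon_i}\le R$, so $\rho_s<R$ for $t-i'\le s\le t$. At times $t-i'+1,\dots,t+1$, the gates $U$ and $T$ therefore select their first arguments, and

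$$Y'=(1+1/R)Y/Q,\qquad Z'=Z+Y/R .$$

At those of these times that are at most $t$, the ratio $\rho'$ is within a factor 2 of $\rho/Q$. Since $K_j\ge2K$, the inner run is $i'$-ready at $t$; its index $k'$ corresponds to the outer index $k'+1$.

At times $t$ and $t+1$ we thus have $O'=aY+\beta'Z$, where

$$a=\alpha'(1+1/R)/Q+\beta'/R\le3KQ^{-\varepsilon_i}.$$

So $\alpha\le2a\le K_jQ^{-\varepsilon_i}$ at both times. At time $t$ we have $O'\le(3K/K_j+K)Z<2KZ$. Hence $B$ selects $O'$ at time $t+1$, and $\alpha_{t+1}\ge\alpha'_{t+1}/Q\ge Q^{-\varepsilon_i}$.

*Case 2: $\varepsilon_i=2\nu_j$.* Here $\varepsilon_{i-1}=\nu_j$, so $K_jR\le\rho_s<R^2$ for $s=t-1$ and $s=t$. At times $t$ and $t+1$, the gate $T$ selects $Y/R$ and (∗) determines $U$ and $B$. So $\alpha=(\alpha'/Q+\beta')/R^2$. By Lemma 4.5 this lies between $1/R^2$ and $K/R^2$.

*Case 3: $\varepsilon_i=2\nu_j+1+\varepsilon'_{i'}$.* The element $2\nu_j$ has index $i-i'$, so $\rho_s\ge K_jR^2$ for $t-i'\le s\le t$. At times $t-i'+1,\dots,t+1$, the gates $U$, $T$ and $B$ select their second arguments, and

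$$Y'=(RZ+Y/R)/Q,\qquad Z'=(1+R)Z .$$

At those of these times that are at most $t$, the ratio $\rho'$ is within a factor 2 of $\rho/(QR^2)$. So the inner run is $i'$-ready at $t$; its index $k'$ corresponds to the outer index $k'+i-i'$. At times $t$ and $t+1$ we have $\alpha=\alpha'/(QR^2)$, and the induction hypothesis gives both bounds. ∎

*Proof of Theorem 4.4.* List $E_h$ as $\varepsilon_1<\varepsilon_2<\cdots$ and define checkpoints $z_0<\dots<z_L$ by

$$z_{5(i-1)+p}=Q^{\varepsilon_i}M^p\qquad(0\le p\le4),$$

so that $L+1=5|E_h|$. Consecutive checkpoints have ratio at least $M$. Take the circuit

$$F(y)=y/z_L+\sum_{p=0}^{4}\Gamma_h(y/M^p,1)$$

with target $M$, and start with all gates on their first arguments. The circuit has $O(h)$ nodes and coefficients of $O(h3^h)$ bits, so the adag has the stated size.

By Lemma 4.5 and induction on $t$, the constant term of $F_{\pi_t}$ is at most $5K_h<M$ and $y_t>0$. If $a_t$ is the slope of $F_{\pi_t}$, then $y_t\le M/a_t$. In particular $a_0\ge1$ gives $y_0\le M=z_1$. The sequence $y_t$ is nondecreasing by (1). Selecting all second arguments gives $b$ a value of at least $(M-5K_h)z_L$, so $x^*>z_L$.

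Let $\ell_t$ be the least $k$ with $y_t\le z_k$, and let $\ell_t=L+1$ if there is none. Then $\ell_0\le1$. We prove by induction that $\ell_{t+1}\le\ell_t+2$.

We may assume $\ell_t+2\le L$. Write $\ell_t+1=5(i-1)+p$ with $0\le p\le4$. The induction hypothesis gives $\ell_t\le2t+1$, and hence $t\ge i-1$. We check that copy $p$, whose ratio is $\rho_s=y_s/M^p$, is $i$-ready at time $t$.

For $s\le t$ we have $y_s\le z_{\ell_t}\le z_{\ell_t+1}/M$, so $\rho_s\le Q^{\varepsilon_i}/M$. For $1\le k<i$ and $t-i+k\le s\le t$, the induction hypothesis gives

$$\ell_s-1\ \ge\ \ell_t-2(i-k)-1\ =\ 5(k-1)+p+3(i-k)-2\ \ge\ 5(k-1)+p+1 .$$

So $y_s\ge Mz_{5(k-1)+p}$, that is, $\rho_s\ge MQ^{\varepsilon_k}$. Since $M\ge K_h$, the copy is $i$-ready.

Lemma 4.6 now gives $a_{t+1}\ge Q^{-\varepsilon_i}M^{-p}=1/z_{\ell_t+1}$. Therefore $y_{t+1}\le Mz_{\ell_t+1}\le z_{\ell_t+2}$, which completes the induction.

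If $\pi_t$ is optimal, then $y_t>z_L$. So $2t+1\ge L+1=5(3\cdot2^h-2)$, and $t\ge2^h$. ∎

## 5 Summary and Discussion

The plain Newton method takes $O(m)$ steps at any vertex of an MDP(2). As a result, Madani's freezing policy iteration is strongly polynomial for arbitrary action-dependent discounts, with $O(mn^2)$ iterations. Unrestricted PI is exponential on the same class [ZY26], so releasing the vertices one at a time changes the worst case from exponential to strongly polynomial.

On MDP(3) adags, classic PI is strongly polynomial when $O(\log n)$ edges branch. It is not strongly polynomial in general, and its worst case is exponential in the number of branching edges. The lower bound uses absorption probabilities that differ between edges. It does not conflict with the strongly polynomial bound of Akian and Gaubert for average reward problems with bounded return times [AG13].

Two quantitative questions remain. The $O(m)$ bound on Newton steps is tight, but we do not know whether the two further factors of $n$ in the bound for freezing PI are needed. We also do not know whether Madani's $O(n^2\log nW)$ bound for MDP(3) adags is tight. Theorem 4.4 shows only that the number of iterations can grow as a fixed positive power of $\log W$.
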